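# Sharp-Null-Exact Standard Errors for Discrete Outcomes in Connected Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a variance estimator *exact* if it is conservative for all potential outcomes and unbiased under the sharp null. Klosin and Roth (2026) show that, when outcomes are real-valued and the graph of jointly unobservable potential outcomes is connected, the only exact quadratic-form estimator is the squared point estimate $\hat\tau^2$. We study how far this obstruction extends, for contrasts between two exposures either of which any two units can receive together. It is governed by a *directed* graph on the $N$ units. The graph must be connected for real outcomes, strongly connected for outcomes in $\{0,\ldots,m\}$ with $m\ge2$, and strongly 2-connected for binary outcomes. In each case the condition is necessary and sufficient for every exact estimator, quadratic or not, to share the cross-unit curvature of $\hat\tau^2$ in the treatment effects. Under local dependence and overlap, it rules out mean-square consistency under the null. Under the same assumptions, some connected designs do admit consistent exact estimators. With one-way spillovers around a ring, binary outcomes allow the rate $N^{-1/2}$, while three-valued outcomes make consistency impossible. With spatial treatments on a line of bounded density, bounded integer outcomes allow the rate $N^{-1/5}$. For $m$ above an explicit constant, no exact quadratic-form estimator beats this rate on any connected design, and none is consistent on a planar lattice design.

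## 1 Introduction

The design-based variance of a treatment effect estimator involves products of potential outcomes that are never seen together, so researchers settle for standard errors that are too large on average. It is natural to ask that they at least be right when the treatment does nothing. Neyman's estimator for completely randomized experiments meets this standard. We call a variance estimator *exact* if it is conservative for every population and unbiased under the sharp null.

Klosin and Roth (2026, henceforth KR) construct an exact estimator for general designs. They join two potential outcomes when the design never reveals both, and build their estimator from the $C$ connected components of the resulting graph. Spillovers and spatial treatments can easily produce $C=1$. For that case KR prove an impossibility result (their Corollary 6.1): the only exact quadratic-form estimator is $\hat\tau^2$, whose $t$-statistic is always $\pm1$. Their proposal for connected designs therefore gives up exactness.

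This result considers only quadratic forms, and it requires conservativeness at all real outcome vectors. Many outcomes, however, are known to be binary or to lie on an integer scale. Three of the four outcomes in KR's school application are indicators. Does connectedness still rule out useful exact estimators once we allow any function of the data and use what is known about the outcome?

We show that the answer depends on the *direction* of the unobservable pairs, which the connected components do not record. Write $i\to j$ if unit $i$ is never in the treatment condition while $j$ is in the control condition. To each variance estimator we attach a matrix $\Lambda$, its kernel, which measures how its bias responds to small simultaneous effects on two units. The kernel of $\hat\tau^2$ is identically one. Our first result (Proposition 3.1) is that *every* exact estimator has this kernel if and only if the directed graph is

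- connected, when outcomes are real;
- strongly connected, when outcomes lie in $\{0,\ldots,m\}$ with $m\ge2$;
- strongly connected, and still so after deleting any one unit, when outcomes are binary.

Proposition 3.2 shows that a large kernel forces an estimator to be noisy. Together, these results extend KR's obstruction to all estimators and, for two-way spillovers on a 2-connected network, to binary outcomes.

In Section 4 we show that the differences between the three conditions have first-order consequences. The table lists rates attained by exact estimators under the sharp null, assuming local dependence and overlap. Every design in it has $C=1$. "Impossible" means that no exact estimator of any form is consistent in mean square.

| Design | Binary | $\{0,\ldots,m\}$, fixed $m\ge2$ | Real |
|---|---|---|---|
| Two-way spillovers, 2-connected network | impossible | impossible | impossible |
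| One-way spillovers around a ring | $N^{-1/2}$ | impossible | impossible |
| Spatial treatments on a line, bounded density | $N^{-1/5}$ | $N^{-1/5}$ | impossible |

The estimators attaining these rates belong to KR's own quadratic-form class. Within that class, and for $m$ above an explicit constant, the exponent $1/5$ cannot be improved on any connected design. Moving from the line to a planar lattice then destroys consistency altogether (Proposition 4.3).

**Related Literature.** The closest work is KR, whose Proposition 4.2 characterizes the exact quadratic-form estimators for real outcomes. They build on Aronow and Samii (2017) and on Harshaw, Middleton and Sävje (2026), who describe valid quadratic bounds through positive semidefinite slack matrices. The slack matrices we construct need only be nonnegative on a grid. Mukerjee, Dasgupta and Rubin (2018) and Chattopadhyay and Imbens (2024) study unbiasedness under homogeneous effects in general designs without interference. Park and Wager (2026) and Yap (2026) develop conservative estimators under interference and dependence. Kandiros, Harshaw and Sävje (2026) use a graph of conflicting potential outcomes to bound the risk of point estimators.

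Robins (1988), Aronow, Green and Lee (2014) and Ding and Dasgupta (2016) use binary outcomes or marginal distributions to tighten Neyman's bound under complete randomization. Exact estimators are already available in that design. To our knowledge, it has not been shown before that the outcome set can decide whether a consistent exact estimator exists.

Several of our tools are classical. The inequality behind Proposition 4.1 is the triangle inequality for binary variables, familiar from Bell (1964); see Deza and Laurent (1997) for it and its integer generalizations. Strongly 2-connected digraphs correspond to the *braces* of matching theory, and the binary counterexample in Proposition 3.1 is built on a *tight cut* (Lovász, 1987; Robertson, Seymour and Thomas, 1999). Proposition 3.2 is a second-order information bound in the manner of Bhattacharyya (1946). Proposition 4.3 uses randomized rounding and the path method of Diaconis and Stroock (1991).

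## 2 Set-up

There are $N\ge2$ units and a known design with finitely many assignments. We compare two exposures, labelled 1 and 0, and let $W_{id}$ indicate that unit $i$ receives exposure $d$. The potential outcomes $a_i=Y_i(1)$ and $b_i=Y_i(0)$ are fixed elements of a known set $\mathcal A$, which is either $\mathbb R$ or $\{0,\ldots,m\}$. Let $\delta=a-b$, $S=\sum_i\delta_i$ and $\tau=S/N$. The sharp null is $\delta=0$. For a set of units $U$, write $S_U=\sum_{i\in U}\delta_i$ and $A_U=\sum_{i\in U}a_i$.

Index the $2N$ *items* by $k=(i,d)$, and put $Y_{i1}=a_i$ and $Y_{i0}=-b_i$. Let $\pi_k=E[W_k]>0$ and $\pi_{kl}=E[W_kW_l]$. The Horvitz–Thompson estimator and its variance are
$$\hat\tau=\frac1N\sum_k\frac{W_k}{\pi_k}Y_k,\qquad \operatorname{Var}(\hat\tau)=\frac{Y'VY}{N^2},\qquad V_{kl}=\frac{\pi_{kl}}{\pi_k\pi_l}-1 .$$

We maintain the following assumption throughout.

**Assumption 1.** $P(W_{id}=W_{jd}=1)>0$ for all units $i,j$ and each $d\in\{0,1\}$.

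**The conflict digraph.** For $i\ne j$, draw an arc $i\to j$ if $P(W_{i1}=W_{j0}=1)=0$. Two units are *adjacent* if an arc joins them in either direction. The jointly unobservable pairs are then exactly the pairs $(a_i,b_j)$ with $i=j$ or $i\to j$. Hence $C=1$ if and only if the digraph is connected when directions are ignored. A digraph is *strongly connected* if there is a directed path from each vertex to every other. It is *strongly 2-connected* if, in addition, it stays strongly connected after any one vertex is deleted.

In the following examples, treatments are assigned by independent nondegenerate coin flips.

**Example 1 (Two-way spillovers).** This is KR's Example 4. Units lie on an undirected network. Exposure 1 means that a unit and at least one of its neighbors are treated. Exposure 0 means that the unit and all its neighbors are untreated. Each network link produces arcs in both directions.

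**Example 2 (One-way spillovers).** Units lie on a directed influence network, and spillovers affect only untreated units. Exposure 1 means being treated. Exposure 0 means being untreated with no treated influencer. Then $i\to j$ exactly when $i$ influences $j$, so every digraph arises from such an experiment.

**Example 3 (Spatial treatments).** This is KR's Example 3. Let $\mathcal N_i$ be the nonempty set of sites within distance $d_0$ of location $i$. The location has exposure 1 if some site in $\mathcal N_i$ is treated, and exposure 0 otherwise. Then $i\to j$ exactly when $\mathcal N_i\subseteq\mathcal N_j$. In the *lattice design*, the sites form the grid $\{1,\ldots,n\}$ or $\{1,\ldots,n\}^2$, the coins are fair, and $d_0=1/2$. There is one location at each site and one at the midpoint of each grid edge. This design has $C=1$.

**Variance estimators.** An estimator $\widehat V$ is any real function of the assignment and the observed items. (If outcomes under other exposures are also recorded, our lower bounds apply with those outcomes held fixed.) Its *slack* is
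$$f(a,b)=N^2\big(E[\widehat V]-\operatorname{Var}(\hat\tau)\big).$$
The estimator is *exact* if $f\ge0$ on $\mathcal A^{2N}$ and $f(y,y)=0$ for all $y\in\mathcal A^N$. The slack of $\hat\tau^2$ is $S^2$, so
$$g:=f-S^2=N^2E[\widehat V-\hat\tau^2].\tag{1}$$
Thus $g$ is a finite sum of functions, none of which depends on both members of a jointly unobservable pair.

A *quadratic-form estimator* is $N^{-2}\sum_{\pi_{kl}>0}M_{kl}W_kW_lY_kY_l/\pi_{kl}$, where $M$ is symmetric and $M_{kl}=0$ whenever $\pi_{kl}=0$. Its slack is $Y'TY$ with $T=M-V$. Since $V_{kl}=-1$ when $\pi_{kl}=0$, a quadratic form $f$ is the slack of such an estimator if and only if
$$\text{the coefficient of }a_ib_j\text{ in }f\text{ is }-2\text{ whenever }i=j\text{ or }i\to j.\tag{2}$$
We can therefore specify a quadratic-form estimator by giving its slack.

**Precision.** Our results on precision use a further assumption.

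**Assumption 2 (Local dependence and overlap).** Each unit's exposure is a function of a subset of a family of independent random variables. Each unit's subset meets those of at most $D-1$ other units. Every nonzero $\pi_{kl}$ is at least $\underline\pi>0$.

This implies that each unit is adjacent to at most $D-1$ others, and that $\|V\|_{op}\le\kappa:=2D/\underline\pi$. For bounded outcomes, $\operatorname{Var}(\hat\tau)$ is then $O(1/N)$. We accordingly measure error under the sharp null by
$$\operatorname{err}(\widehat V)=\max_{a=b\in\{0,\ldots,m\}^N}N\,\Big(E\big[(\widehat V-\operatorname{Var}(\hat\tau))^2\big]\Big)^{1/2}.$$
A sequence of estimators is *consistent* if $\operatorname{err}\to0$ as $N\to\infty$ with $D$, $\underline\pi$ and $m$ fixed. Implicit constants depend only on these three numbers. When $\mathcal A=\mathbb R$, we set $m=1$ in this definition and in that of the kernel below. Our lower bounds for real outcomes thus apply already at binary null populations.

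## 3 When the obstruction persists

### 3.1 A characterization

**The kernel of an estimator.** For $\theta\in\mathbb R^N$ near zero, let $P_\theta$ draw all potential outcomes independently, with
$$a_i\sim\operatorname{Bin}\Big(m,\frac12+\frac{\theta_i}{2m}\Big),\qquad b_i\sim\operatorname{Bin}\Big(m,\frac12-\frac{\theta_i}{2m}\Big).$$
The mean effect on unit $i$ is then $\theta_i$. Define the *kernel* by $\Lambda_{ii}=1$ and
$$\Lambda_{ij}=\frac12\,\frac{\partial^2E_\theta[f]}{\partial\theta_i\,\partial\theta_j}\bigg|_{\theta=0},\qquad i\ne j .$$
An estimator with slack $\delta'R\delta$, for a correlation matrix $R$, has kernel $R$. The kernel therefore extends the correlation matrix in KR's Proposition 4.2 to arbitrary estimators.

Call a set $U$ of at least two units *rigid* if the digraph it induces is connected (when $\mathcal A=\mathbb R$), strongly connected (when $\mathcal A=\{0,\ldots,m\}$ with $m\ge2$), or strongly 2-connected (when $\mathcal A=\{0,1\}$).

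**Proposition 3.1.**

1. *If $U$ is rigid, every exact estimator has $\Lambda_{ij}=1$ for all $i,j\in U$.*
2. *Suppose the set of all units is rigid. If $\mathcal A=\mathbb R$, every exact estimator has bias $\tau^2$ at every population. If $\mathcal A=\{0,\ldots,m\}$, every exact quadratic-form estimator has bias within $|\tau|/N$ of $\tau^2$ at every population.*
3. *Suppose the set of all units is not rigid. Then some exact quadratic-form estimator has $\Lambda_{ij}<1$ for some pair, and has positive bias at a population with $\tau=0$.*

KR's argument uses positive semidefiniteness of the slack matrix, which is unavailable for discrete outcomes. We use perfect matchings instead. Suppose outcomes are binary. Match each $a_i$ to a distinct $b_j$ that cannot be observed with it, and give each matched pair a common fair coin flip. The data have the same distribution under every such matching, including the one that defines the sharp null, and $\tau=0$ throughout. The average slack is therefore zero under every matching. Since the slack is nonnegative, it vanishes at each of these populations. Strong 2-connectivity supplies enough matchings to determine the kernel.

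An outcome in $\{0,\ldots,m\}$ behaves like $m$ binary copies of a unit. When $m\ge2$, deleting one copy disconnects nothing, which is why strong connectivity suffices.

### 3.2 Consequences for precision

**Proposition 3.2.** *If $\|V\|_{op}\le\kappa$, every estimator satisfies*
$$\operatorname{err}(\widehat V)\ge\sqrt2\,m\left(\frac{\|\Lambda\|_F}{N}-\frac{1+\kappa}{\sqrt N}\right).$$

By Proposition 3.1, a rigid set $U$ forces $\|\Lambda\|_F\ge|U|$. This gives the following.

**Corollary 3.1.** *If $\|V\|_{op}$ is bounded and some rigid set contains a fraction of the units bounded away from zero, then no sequence of exact estimators is consistent.*

Neither result requires local dependence.

**Example 1 (revisited).** Any 2-connected subnetwork is rigid for all three kinds of outcome. Under Assumption 2, if such a subnetwork holds a fixed share of the units, no exact estimator is consistent, even for binary outcomes. KR's decision to give up exactness is unavoidable for these networks.

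**Example 3 (revisited).** A directed cycle of inclusions forces the sets $\mathcal N_i$ along it to coincide. With discrete outcomes, a rigid set thus consists of locations reached by exactly the same sites. Corollary 3.1 then leaves room for consistency even when $C=1$.

## 4 Exact estimators in connected designs

### 4.1 Binary outcomes and sparse conflicts

Any $x,y,z\in\{0,1\}$ satisfy
$$(x-z)(y-z)\ge0,\tag{3}$$
because $z$ cannot lie strictly between $x$ and $y$. This lets each unit absorb one arc at no cost under the null. Suppose each arc is *charged* to one of its endpoints, with no unit charged twice. Let $f=\sum_if_i$, where
$$f_i=\begin{cases}2(a_i-b_i)(a_j-b_i)&\text{if }j\to i\text{ is charged to }i,\\ 2(a_i-b_i)(a_i-b_j)&\text{if }i\to j\text{ is charged to }i,\\ (a_i-b_i)^2&\text{otherwise.}\end{cases}\tag{4}$$

**Proposition 4.1.** *Let $\mathcal A=\{0,1\}$, and suppose no connected component has more arcs than units. Then such a charging exists, and (4) is the slack of an exact quadratic-form estimator with*
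$$0\le E[\widehat V]-\operatorname{Var}(\hat\tau)\le\frac{2}{N^2}\sum_i\delta_i^2 .$$
*Under Assumption 2, $N\widehat V$ has standard deviation $O(N^{-1/2})$ uniformly over binary populations. In particular, $\operatorname{err}(\widehat V)=O(N^{-1/2})$.*

The bias is at most $2/N$ whatever the effects are, whereas the bias of $\hat\tau^2$ does not shrink with $N$.

**Example 2 (revisited).** Proposition 4.1 applies whenever each unit has at most one influencer, such as a supervisor, an upstream neighbor or the preceding time period. The directed ring shows how abruptly the outcome set matters. With binary outcomes it has an exact estimator converging at rate $N^{-1/2}$. But the ring is strongly connected, so with outcomes in $\{0,1,2\}$ the same experiment has no consistent exact estimator.

Among designs whose conflict digraph looks the same from every unit, the binary ring is the only exception.

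**Corollary 4.1.** *Consider designs with $N\to\infty$ that satisfy Assumption 2, have $C=1$, and have vertex-transitive conflict digraphs. A consistent sequence of exact estimators exists if and only if $\mathcal A=\{0,1\}$ and the digraph is a directed cycle for all large $N$.*

### 4.2 Integer outcomes and spatial treatments

We now allow any $m\ge1$ and assume that the arcs are transitive. This holds in Example 3. It holds more generally whenever there are only two exposures, since $i\to j$ then means $W_{i1}\le W_{j1}$ almost surely.

Call a set $U$ *closed* if no arc leaves it. For closed $U$, the form
$$h_U=S_U^2-2A_US\tag{5}$$
vanishes under the null and contains no jointly unobservable product. To see the latter, suppose $i=j$ or $i\to j$. If $i\notin U$, neither term contains $a_ib_j$. If $i\in U$, then $j\in U$ and the two coefficients cancel.

Adding a multiple of $h_U$ to a slack therefore preserves (2). It supplies a square $S_U^2$ at the price of a term of order $|S|$. For integer outcomes $|S|\le S^2$, so a small multiple of $S^2$ pays that price. We use these squares to cover the cost of letting the kernel decay with distance.

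For a matrix $R$ indexed by units, define its *energy*
$$\mathcal E(R)=\sum_{\{i,j\}\text{ adjacent}}(1-R_{ij}).$$
Let $R$ be a correlation matrix equal to one within each strongly connected component. It then has a single value $R_{QQ'}$ on each pair of such components $Q,Q'$. Let $U_Q$ be the closed set of units reachable from $Q$, including $Q$ itself. Put
$$\ell_Q=\sum_{Q'\text{ adjacent to }Q}(1-R_{QQ'}),\qquad \eta_Q=4^D\sum_{Q':\,Q\subseteq U_{Q'}}\ell_{Q'},\qquad \varepsilon=2m\sum_Q\eta_Q|U_Q| .$$
Let $\widetilde R$ be $R$ with its entries at adjacent pairs replaced by one, and define
$$f=\varepsilon S^2+(1-\varepsilon)\,\delta'\widetilde R\delta+\sum_Q\eta_Qh_{U_Q}.\tag{6}$$

**Proposition 4.2.** *Let $\mathcal A=\{0,\ldots,m\}$. Suppose Assumption 2 holds and the arcs are transitive.*

1. *We have $\varepsilon=O(\mathcal E(R))$. If $\varepsilon\le1$, then (6) is the slack of an exact quadratic-form estimator with $\operatorname{err}(\widehat V)=O\big(\mathcal E(R)+\|R\|_F/N\big)$.*
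2. *In Example 3, suppose the locations lie on a line, with at most $D$ in any interval of length $d_0$. Then for all large $N$ there is an exact quadratic-form estimator with $\operatorname{err}(\widehat V)=O(N^{-1/5})$. It also satisfies $|\widehat V|=O(N^{-1/5})$ at every population and assignment.*

The last statement shows that this estimator, unlike $\hat\tau^2$, tends to zero when $\tau$ stays away from zero.

### 4.3 Limits of quadratic-form estimators

The construction pays for the energy of its kernel by adding the constant $\varepsilon$ to it. Our last result shows that every exact quadratic form must make a comparable payment. Let $\bar\Lambda=N^{-2}\sum_{i,j}\Lambda_{ij}$.

**Proposition 4.3.** *Suppose Assumption 2 holds, $C=1$, and $\mathcal A=\{0,\ldots,m\}$ with $m\ge5D$. Every exact quadratic-form estimator satisfies*
$$0\le\mathcal E(\Lambda)\le\frac Dm\,\bar\Lambda.\tag{7}$$
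*Consequently, for some constant $c>0$ and all large $N$:*

1. *$\operatorname{err}(\widehat V)\ge cN^{-1/5}$ in every such design;*
2. *$\operatorname{err}(\widehat V)\ge c$ in the planar lattice design of Example 3.*

For connected designs on the line with $m\ge5D$, Propositions 4.2 and 4.3 therefore identify $N^{-1/5}$ as the optimal rate among exact quadratic-form estimators.

**Remark 1.** Inequality (7) is a quantitative version of KR's obstruction. An estimator that is exact for real outcomes satisfies it for arbitrarily large $m$. Its kernel then has zero energy, and so is identically one by (12) below.

## 5 Conclusion

Connectedness is the right obstruction to exact variance estimation for real outcomes, even among arbitrary estimators. For bounded integer outcomes it must be replaced by strong connectivity, and for binary outcomes by strong 2-connectivity. The gaps between these conditions contain spillover and spatial designs in which consistent exact estimators exist.

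Several questions remain. We do not know whether non-quadratic estimators can improve on $N^{-1/5}$ on the line or achieve consistency in the plane. Proposition 4.3 does not cover small $m$, and it cannot do so in general, since Proposition 4.1 gives the rate $N^{-1/2}$ for binary outcomes in the one-dimensional lattice design. The constants in (6) are large, so that construction establishes what is possible and would need tuning before use. Finally, we have not treated contrasts among more than two exposures.

## A Proofs

Throughout, $e_i$ is the $i$th standard basis vector of $\mathbb R^N$.

### Proof of Proposition 3.1

**Parts 1 and 2 for real outcomes.** Call $\delta\in\mathbb R^N$ *flat* if $g(y+\delta,y)=0$ for all $y$. The zero vector is flat. Suppose $\delta$ is flat and sums to zero.

Fix $y$ and a unit $i$. By (1), $g(y+\delta+se_i,\,y+te_i)$ is a function of $s$ plus a function of $t$. It vanishes at $s=t$, so it equals $p(s)-p(t)$ for some $p$. Here $S=s-t$, so $f\ge0$ gives $|p(s)-p(t)|\le(s-t)^2$. Hence $p$ is constant, and $\delta+se_i$ is flat for all $s$.

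Now let $i\to j$. By (1), the mixed difference of $g$ in $(a_i,b_j)$ vanishes, so
$$g(y+\delta+se_i,\,y+se_j)=g(y+\delta+se_i,\,y)+g(y+\delta,\,y+se_j)-g(y+\delta,\,y).$$
All three terms on the right are zero by the previous paragraph. Thus $\delta+s(e_i-e_j)$ is flat, and it again sums to zero.

Iterating over a spanning tree of $U$ shows that every vector supported on $U$ with sum zero is flat. Adding a multiple of one $e_i$ then shows that every vector supported on $U$ is flat. If $U$ contains all units, $g\equiv0$, which is part 2.

For part 1, let $\theta$ be supported on $U$, and modify $P_\theta$ by setting $b_i=a_i$ for $i\notin U$. Each unit reveals at most one item, so the distribution of the data is unchanged. By (1), so is $E_\theta[g]$, which is therefore zero. Hence $\Lambda_{ij}=1$ on $U$.

**Parts 1 and 2 for $\mathcal A=\{0,\ldots,m\}$.**

*Step 1: Reduction to binary items.* Replace each unit by $m$ copies. Give each copy a treated item and a control item, with values $x_k\in\{-1,1\}$. Let $a_i$ and $b_i$ count the $+1$'s among the treated and control items of the copies of $i$. Draw arcs in both directions between copies of the same unit, and from each copy of $i$ to each copy of $j$ when $i\to j$.

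The $n=m|U|\ge2$ copies of units in $U$ induce a strongly 2-connected digraph. For $m=1$ this is the hypothesis. For $m\ge2$ it holds because every unit keeps a copy after one deletion.

Let $\mathcal G$ be the bipartite graph joining the treated item of copy $u$ to the control item of copy $w$ when $u=w$ or $u\to w$. Let $\mathcal G_U$ be its restriction to the copies of $U$, which is connected. Expand
$$g=\sum_I\hat g(I)\prod_{k\in I}x_k .$$
By (1), $\hat g(I)=0$ whenever $I$ contains an edge of $\mathcal G$.

*Step 2: Matchings.* Every nonempty set $X$ of treated items has at least $\min\{|X|+2,n\}$ neighbors in $\mathcal G_U$. Otherwise, the copies in $X$ would have at most one out-neighbor outside $X$, and deleting it would cut them off from some other copy. By Hall's theorem, any two disjoint edges of $\mathcal G_U$ therefore extend to a perfect matching of $\mathcal G_U$, and so does any single edge.

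Moreover, deleting both ends of an edge leaves $\mathcal G_U$ connected. Indeed, the remaining graph has a perfect matching, so each of its components has equally many treated and control items. If there were several components, the treated items $X$ of one would satisfy $|X|\le n-2$ and have at most $|X|+1$ neighbors in $\mathcal G_U$.

Each perfect matching of $\mathcal G_U$ extends to $\mathcal G$ by pairing the two items of every other copy.

*Step 3: Linear identities.* Given a perfect matching of $\mathcal G$, assign a common fair sign to the two ends of each of its edges, independently across edges. Then $S=0$, so $g=f\ge0$. A nonempty $I$ with $\hat g(I)\ne0$ meets each matching edge at most once, so its monomial has mean zero. The mean of $g$ is thus $\hat g(\varnothing)$ for every matching.

The matching that pairs the two items of each copy produces sharp-null populations, so $\hat g(\varnothing)=0$. Hence $g$ vanishes at every sign pattern of every perfect matching. Taking the coefficients of one sign and of a product of two signs gives
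$$\hat g(k)+\hat g(k')=0,\qquad \hat g(k,l)+\hat g(k,l')+\hat g(k',l)+\hat g(k',l')=0.\tag{8}$$
By Step 2, the first identity holds for every edge $kk'$ of $\mathcal G_U$, and the second for all disjoint edges $kk'$ and $ll'$ of $\mathcal G_U$.

*Step 4: Solving the identities.* Let $\sigma_k=1$ for treated items and $\sigma_k=-1$ for control items. For distinct items of $\mathcal G_U$, put $t(k,l)=\sigma_k\sigma_l\hat g(k,l)$. This function is symmetric and vanishes on edges.

Fix an edge $kk'$ with $k$ treated. By (8), $t(k,l)-t(k',l)$ is unchanged when $l$ moves along an edge disjoint from $kk'$. By the connectivity in Step 2, it equals a constant $\omega_{kk'}$ for all $l\notin\{k,k'\}$.

If edges $kk'$ and $kl'$ share their treated item, then $\omega_{kk'}=-t(k',l')=\omega_{kl'}$. If edges $kk'$ and $lk'$ share their control item, then $\omega_{kk'}=t(k,l)=\omega_{lk'}$. Since $\mathcal G_U$ is connected, all these constants equal a single $\omega$.

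Now fix $l$. The function $k\mapsto t(k,l)-\omega(\sigma_k+\sigma_l)/2$ is constant along edges avoiding $l$ and vanishes at the neighbors of $l$. Every component of $\mathcal G_U-l$ contains such a neighbor. Therefore
$$t(k,l)=\omega(\sigma_k+\sigma_l)/2\qquad\text{for all }k\ne l\text{ in }\mathcal G_U.\tag{9}$$

*Step 5: Conclusion.* The law $P_\theta$ arises from independent $x_k$, with mean $\sigma_k\theta_i/m$ when $k$ belongs to a copy of $i$. For distinct $i,j\in U$, the mixed derivative of $E_\theta[g]$ at zero is thus $m^{-2}\sum t(k,l)$, where $k$ ranges over the items of $i$ and $l$ over those of $j$. This sum is zero by (9), which proves part 1.

If the estimator is a quadratic form, $g$ has degree at most two in $x$. If also $U$ contains all units, (8) makes $\sigma_k\hat g(k)$ constant. By (9), $\hat g(k,l)$ is $\omega$ on treated pairs, $-\omega$ on control pairs and zero on mixed pairs. Hence $g=G(\sum_ia_i)-G(\sum_ib_i)$ for some function $G$ on $\{0,\ldots,mN\}$. Nonnegativity of $f$ at $S=\pm1$ gives $|G(s+1)-G(s)|\le1$. So $|f-S^2|\le|S|$, and dividing by $N^2$ proves part 2.

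**Part 3.** If $\mathcal A=\mathbb R$, split the units into nonempty sets $U,U'$ with no arcs between them, and take $f=S_U^2+S_{U'}^2$.

If $\mathcal A=\{0,\ldots,m\}$ with $m\ge1$ and the digraph is not strongly connected, choose a nonempty closed set $U$ with nonempty complement $U'$. Take $f=S^2+\eta h_U$, with $h_U$ from (5) and $\eta=1/(2m|U|)$. Then (2) holds, $f$ vanishes under the null, and $f\ge S^2-|S|+\eta S_U^2\ge0$.

In the remaining case, $\mathcal A=\{0,1\}$ and deleting some unit $v$ destroys strong connectivity. The other units split into nonempty sets $U,U'$ with no arc from $U$ to $U'$. Put $X=S_U-b_v$ and $\eta=1/(2|U|)$, and take
$$f=S^2+\eta\,\big[X(X+1)-2A_US\big].$$
Replacing each linear term $a_i$ or $b_i$ by its square makes this a quadratic form with the same values on binary outcomes. Arcs from $U$ end in $U\cup\{v\}$, so the unobservable products in the bracket cancel as they do in (5). Under the null, $X\in\{-1,0\}$ and $f=0$. In general, $f\ge S^2-|S|+\eta X(X+1)\ge0$, because $S$ and $X$ are integers.

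In all three cases, take $i\in U$ and $j\in U'$. Then $\Lambda_{ij}$ is $0$ in the first case and $1-\eta/2$ in the others. The population $a=e_i$, $b=e_j$ has $\tau=0$ and $f>0$. ∎

### Proof of Proposition 3.2

Draw a null population $a=b=y$ with independent $\operatorname{Bin}(m,1/2)$ entries, and let $E_*$ average over $y$ and the assignment. The data have the same distribution as under $P_0$. The likelihood of the data under $P_\theta$ factors over units, and the score for $\theta_i$ at zero is
$$\xi_i=(W_{i1}-W_{i0})(2y_i-m)/m .$$
So for $i\ne j$, the mixed derivative of $E_\theta E[N^2\widehat V]$ at zero is $E_*[N^2\widehat V\xi_i\xi_j]$.

Let $H$ and $J$ be the $2N\times N$ matrices with $Hz=(z,z)$ and $Jz=(z,-z)$, listing treated items first. Since $E_\theta[Y]=\frac m2J\mathbf 1+\frac12H\theta$, the mixed derivative of $E_\theta[Y'VY]$ is $\frac12(H'VH)_{ij}$.

Under the null, $Y=Jy$. Since $E_*[y_i(2y_i-m)/m]=1/2$,
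$$E_*[Y'VY\,\xi_i\xi_j]=\tfrac12w_{ij}(J'VJ)_{ij},$$
where $w_{ij}=E[(W_{i1}-W_{i0})(W_{j1}-W_{j0})]\in[-1,1]$.

Writing $Z=N^2(\widehat V-\operatorname{Var}(\hat\tau))$, we obtain
$$E_*[Z\xi_i\xi_j]=2\Lambda_{ij}+\rho_{ij},\qquad \rho_{ij}=\tfrac12(H'VH)_{ij}-\tfrac12w_{ij}(J'VJ)_{ij}.$$
Both $H'VH$ and $J'VJ$ have operator norm at most $2\kappa$, so $(\sum_{i\ne j}\rho_{ij}^2)^{1/2}\le2\kappa\sqrt N$.

The products $\xi_i\xi_j$ with $i<j$ are orthogonal and have second moments at most $m^{-2}$. By Bessel's inequality and the triangle inequality,
$$\big(E_*[Z^2]\big)^{1/2}\ge m\Big(\sum_{i<j}(2\Lambda_{ij}+\rho_{ij})^2\Big)^{1/2}\ge\sqrt2\,m\big(\|\Lambda\|_F-\sqrt N-\kappa\sqrt N\big).$$
The left side is at most $N\operatorname{err}(\widehat V)$. ∎

The upper bounds use the following lemma.

**Lemma A.1.** *Under Assumption 2, consider a quadratic-form estimator with slack $Y'TY$. If $\|Y\|_\infty\le m$, the standard deviation of $N^2\widehat V$ is $O(\sqrt N+\|T\|_F+\|TY\|)$.*

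*Proof.* Let $Z_k=W_k/\pi_k-1$. For $\pi_{kl}>0$, let $Z_{kl}=W_kW_l/\pi_{kl}-1-Z_k-Z_l$. These variables are bounded and have mean zero, and
$$N^2\widehat V-Y'MY=2\sum_kY_k(MY)_kZ_k+\sum_{\pi_{kl}>0}M_{kl}Y_kY_lZ_{kl}.$$
Call two items *near* if their units coincide or share an underlying random variable, and *far* otherwise. Split the last sum into near and far pairs, giving three sums in all.

Within each sum, every term is correlated with only $O(1)$ terms. This is immediate for the first sum and for near pairs. For far pairs, $Z_{kl}=Z_kZ_l$. If $k',l'$ is also a far pair, then $E[Z_kZ_lZ_{k'}Z_{l'}]=0$ unless each of $k',l'$ is near $k$ or $l$.

The variance is therefore $O(\|MY\|^2+\|M\|_F^2)$. Finally, $M=V+T$, and both $\|VY\|$ and $\|V\|_F$ are $O(\sqrt N)$. ∎

### Proof of Proposition 4.1

Ignoring directions, each component is a tree or has exactly one cycle, where two opposite arcs count as a cycle. Charge each arc on the cycle to the next unit in a fixed direction around it. Charge every other arc to its endpoint farther from the cycle, or from a chosen root if there is no cycle. No unit is charged twice.

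The only products of a treated and a control outcome in $f_i$ are $a_ib_i$ and the product belonging to the arc charged to $i$, if any. Each has coefficient $-2$, so (2) holds. By (3), $f_i\ge0$, and also $f_i\le2|\delta_i|=2\delta_i^2$. This proves exactness and the bias bound.

Under Assumption 2, $T$ has bounded entries and at most $2D$ nonzero entries in each row. Thus $\|T\|_F$ and $\|TY\|$ are $O(\sqrt N)$, and Lemma A.1 completes the proof. ∎

### Proof of Corollary 4.1

By vertex-transitivity, all in-degrees and out-degrees equal a common number. A connected digraph with this property is Eulerian, hence strongly connected. Corollary 3.1 therefore rules out consistency unless $\mathcal A=\{0,1\}$. If the common degree is one, the digraph is a directed cycle and Proposition 4.1 applies.

Suppose the degree is at least two. We use a standard ear argument. Let $U$ be a maximal proper subset of the units that induces a strongly connected digraph. Take a shortest directed walk that leaves $U$ and returns to it, with intermediate units $v_1,\ldots,v_r\notin U$. By maximality, these are all the units outside $U$. If $r\ge2$, an out-neighbor of $v_1$ other than $v_2$ would give a shorter such walk. So $r=1$, and deleting $v_1$ preserves strong connectivity. By vertex-transitivity, so does deleting any unit. The set of all units is then rigid for binary outcomes, and Corollary 3.1 applies along any subsequence of such designs. ∎

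### Proof of Proposition 4.2

**Part 1.** By transitivity, reachable units are adjacent. Hence $|U_Q|\le D$, and
$$\sum_Q\eta_Q\le4^DD\sum_Q\ell_Q\le2\cdot4^DD\,\mathcal E(R).$$
This gives $\varepsilon=O(\mathcal E(R))$.

Both $S^2$ and $\delta'\widetilde R\delta$ satisfy (2), and the forms $h_{U_Q}$ contain no unobservable products. So (6) satisfies (2). It clearly vanishes under the null.

We next check nonnegativity. If two components are adjacent, then by transitivity every unit of one is adjacent to every unit of the other. Since $R\succeq0$,
$$\delta'\widetilde R\delta=\delta'R\delta+2\sum_{\{Q,Q'\}\text{ adjacent}}(1-R_{QQ'})S_QS_{Q'}\ge-\sum_Q\ell_QS_Q^2 .$$
Fix $Q$, and list the at most $D$ components in $U_Q$ so that each comes after all others it can reach. For each listed component $Q'$, the total $S_{Q'}$ equals $S_{U_{Q'}}$ minus the totals of some earlier components. By induction, the $r$th total has absolute value at most $2^{r-1}\max_{Q'\subseteq U_Q}|S_{U_{Q'}}|$. Thus $S_Q^2\le4^D\sum_{Q'\subseteq U_Q}S_{U_{Q'}}^2$, and so
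$$\sum_Q\ell_QS_Q^2\le\sum_Q\eta_QS_{U_Q}^2 .$$
Also $0\le2\sum_Q\eta_QA_{U_Q}\le\varepsilon$. When $\varepsilon\le1$, these bounds give $f\ge\varepsilon(S^2-|S|)\ge0$. The estimator is therefore exact.

The matrix of each $h_{U_Q}$ has Frobenius norm $O(\sqrt N)$, and $\sum_Q\eta_Q\le1$. Since $\|\widetilde R-R\|_F=O(\sqrt N)$ and $\|R\|_F\ge\sqrt N$,
$$\|T\|_F=O(\varepsilon N+\|R\|_F).\tag{10}$$
At a null population, every partial derivative of $f$ has absolute value $2\sum_Q\eta_QA_{U_Q}\le1$. Hence $\|TY\|=O(\sqrt N)$ there. The estimator is unbiased under the null, so Lemma A.1 gives the error bound.

**Part 2.** Choose one location in each strongly connected component, and let $z_i$ be the position of the location chosen for the component of $i$. Adjacent locations share a site, so they lie within $2d_0$ of each other. It follows that $z_i$ is within $2d_0$ of location $i$, and that $|z_i-z_j|\le6d_0$ for adjacent $i,j$. For $r\ge1$, take the correlation matrix
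$$R_{ij}=\exp\big(-(z_i-z_j)^2/(rd_0)^2\big).$$
Then $\mathcal E(R)=O(N/r^2)$, and the density condition gives $\|R\|_F^2=O(Nr)$. With $r=N^{3/5}$, both $\mathcal E(R)$ and $\|R\|_F/N$ are $O(N^{-1/5})$. In particular $\varepsilon\le1$ for large $N$, and part 1 applies.

Finally, $|\widehat V|=O(N^{-2}\sum_{k,l}|M_{kl}|)=O(\|M\|_F/N)$, which is $O(N^{-1/5})$ by (10). ∎

### Proof of Proposition 4.3

*Step 1: Consequences of exactness.* Put $s=a+b$. A quadratic form that vanishes on $\{0,\ldots,m\}^N$ is zero, so unbiasedness under the null gives
$$f=q(\delta)+\delta'\Gamma s$$
for a quadratic form $q$ and a matrix $\Gamma$. Condition (2) with $i=j$ shows that the matrix of $q$ has unit diagonal. The definition of the kernel then gives $q(\delta)=\delta'\Lambda\delta$. For an arc $i\to j$, condition (2) reads
$$2(1-\Lambda_{ij})=\Gamma_{ji}-\Gamma_{ij}.$$

Let $\delta$ be an integer vector with $\|\delta\|_\infty\le D$. Each $s_i$ can be set to $|\delta_i|$ or to $2m-|\delta_i|$, independently across units. Exchanging $a$ and $b$ reverses $\delta$ and preserves $s$, so $|\delta'\Gamma s|\le q(\delta)$ for all these $s$. Comparing the choices that maximize and minimize $\delta'\Gamma s$ gives
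$$(m-D)\,\|\Gamma'\delta\|_1\le q(\delta).\tag{11}$$
In particular, $q(\delta)\ge0$. Note that $D\ge2$, because $C=1$ and $N\ge2$.

For an adjacent pair $\alpha=\{i,j\}$, put $r_\alpha=\pm(e_i-e_j)$ and $\ell_\alpha=1-\Lambda_{ij}$. Write $\mathcal E=\mathcal E(\Lambda)$. Then $q(r_\alpha)=2\ell_\alpha\ge0$, and (11) gives
$$\sum_\alpha\|\Gamma'r_\alpha\|_1\le\frac{2\mathcal E}{m-D}.$$

*Step 2: Proof of (7).* Take a spanning tree with root $o$, and sign each of its $r_\alpha$ as child minus parent. Let $p_\alpha$ be the fraction of units below the tree edge $\alpha$, so that $\mathbf 1/N=e_o+\sum_\alpha p_\alpha r_\alpha$.

Replace the $p_\alpha$ by independent Bernoulli variables with these means. The result is a random integer vector with entries bounded by $D$ in absolute value. Its expected value of $q$ is
$$\bar\Lambda+\sum_\alpha2p_\alpha(1-p_\alpha)\ell_\alpha\le\bar\Lambda+\mathcal E/2 .$$
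Fix a realization $\delta^*$ with $q(\delta^*)\le\bar\Lambda+\mathcal E/2$.

For every $i$, the vector $e_i-\delta^*$ is a combination of the $r_\alpha$ with coefficients in $\{-1,0,1\}$. Hence for all $i,j$,
$$|\Gamma_{ij}|\le u_j:=|(\Gamma'\delta^*)_j|+\sum_\alpha|(\Gamma'r_\alpha)_j| .$$
By (11) and Step 1, $\sum_ju_j\le(\bar\Lambda+\frac52\mathcal E)/(m-D)$. Therefore
$$2\mathcal E=\sum_{\{i,j\}\text{ adjacent}}|\Gamma_{ji}-\Gamma_{ij}|\le D\sum_ju_j\le\frac{D(\bar\Lambda+\frac52\mathcal E)}{m-D}.$$
Rearranging gives $(2m-\frac92D)\,\mathcal E\le D\bar\Lambda$. Since $m\ge5D$, this implies (7).

*Step 3: A path inequality.* From $q(r_\alpha\pm r_\beta)\ge0$ we get $|r_\alpha'\Lambda r_\beta|\le\ell_\alpha+\ell_\beta$. Let $\gamma$ be a walk from $i$ to $j$ through adjacent units, with $|\gamma|$ steps. Expanding $q(e_i-e_j)$ along the walk gives
$$0\le1-\Lambda_{ij}\le|\gamma|\sum_{\alpha\in\gamma}\ell_\alpha.\tag{12}$$

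*Step 4: Proof of part 1.* Traverse the spanning tree depth-first, crossing each edge twice, and list the units $v_1,\ldots,v_N$ in order of first visit. Let $h_0=\min\{N/2,\sqrt{N/\mathcal E}/16\}$, and fix an integer $h$ with $0\le h\le h_0$.

For $t\le N-h$, consider the part of the traversal between the first visits to $v_t$ and $v_{t+h}$. Each step of the traversal lies in at most $h$ of these walks. Their lengths thus sum to at most $2hN$, and their totals of $\ell_\alpha$ sum to at most $2h\mathcal E$. By (12) and Cauchy–Schwarz,
$$\sum_t\big(1-\Lambda_{v_tv_{t+h}}\big)^{1/2}\le2h\sqrt{N\mathcal E}\le N/8 .$$
There are at least $N/2$ values of $t$, and at most $N/4$ of them can have $\Lambda_{v_tv_{t+h}}<3/4$. Summing over $h$ gives $\|\Lambda\|_F^2\ge Nh_0/8$.

Let $\phi=\|\Lambda\|_F/N$. By (7), $\mathcal E\le\bar\Lambda\le\phi$. So either $\phi\ge1/4$ or $\phi^2\ge(N\phi)^{-1/2}/128$. In both cases $\phi$ is at least a constant multiple of $N^{-1/5}$, and Proposition 3.2 gives part 1.

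*Step 5: Proof of part 2.* In the planar lattice design, $n^2\le N\le3n^2$. Join each ordered pair of locations by a walk that moves along a row and then along a column, with one extra step at either end that is a midpoint. Each walk has length $O(n)$, and each adjacent pair is used $O(n^3)$ times in total. Averaging (12) over the $N^2$ pairs gives $1-\bar\Lambda\le c_0\mathcal E$ for an absolute constant $c_0$. Since $\mathcal E\le\bar\Lambda$, we have $\phi\ge\bar\Lambda\ge1/(1+c_0)$. Proposition 3.2 gives part 2. ∎
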